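\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title[A short proof of log regret in ergodic market making]{A short proof of logarithmic regret in the ergodic Avellaneda--Stoikov market making model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cao, \v{S}i\v{s}ka, Szpruch and Treetanthiploet proved that a market maker who learns the price sensitivity $\kappa$ by regularised maximum likelihood has expected regret $O(\ln^2 T)$ in the ergodic Avellaneda--Stoikov model.
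We give a short, self-contained proof, which yields the stronger bound $O(\ln T)$ for the same algorithm.
It rests on two classical ideas.
The verification identity for the true parameter bounds the regret by the integrated mean square error of the estimates.
Markov's inequality for the square root of a likelihood ratio bounds that error.
\end{abstract}

\keywords{Regret, Adaptive control, Ergodic control, Market making, Maximum likelihood estimation, Hellinger affinity}

\subjclass[2020]{Primary 93E35; Secondary 93C40, 93E20, 91G80}

\maketitle

\section{Introduction}

A market maker who quotes far from the mid price earns more on each trade but trades less often.
In the model of Avellaneda and Stoikov~\cite{AS} this trade-off is governed by one number, the price sensitivity $\kappa$ of the liquidity takers.
Cao, \v{S}i\v{s}ka, Szpruch and Treetanthiploet~\cite[Theorem~17]{CSST} showed that learning $\kappa$ while trading costs at most $C_1\ln^2T+C_2$ up to time $T$.
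The purpose of this paper is to give a simpler proof of their theorem.
Section~\ref{sec:main} states the results and assembles the argument, and Appendix~\ref{app} contains the remaining proofs.

\subsection*{Ergodic formulation of the Avellaneda--Stoikov model}

Fix $\lambda^\pm>0$, $\phi\ge0$ and integers $\underline q<0<\bar q$.
The inventory $Q_t$ lives in $\Omega^Q=\{\underline q,\dots,\bar q\}$.
The controls are the depths $\delta_t^+$ of the ask quote and $\delta_t^-$ of the bid quote, and
\begin{equation}\label{dynamics}
Q\ \text{jumps by}\ \mp1\ \text{with intensity}\ \lambda^\pm e^{-\kappa\delta_t^\pm}.
\end{equation}
We call the side $\pm$ \emph{open} at $q$ if $q\mp1\in\Omega^Q$.
At least one side is always open, and on a closed side the depth is $+\infty$.
Sums $\sum_\pm$ run over the open sides only.
Each trade earns its depth and inventory is penalised quadratically, so the reward rate is
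\[
f(q,\delta;\kappa)=\sum_\pm\lambda^\pm\delta^\pm e^{-\kappa\delta^\pm}-\phi q^2,
\]
with $\infty\cdot0=0$.
The ergodic constant is
\[
\gamma(\kappa)=\sup_\delta\,\limsup_{T\to\infty}\frac1T\,\E_q\int_0^Tf(Q_t,\delta_t;\kappa)\dd t,
\]
where $Q_0=q$ and the supremum is over admissible controls, meaning predictable ones that are bounded from below.

\subsection*{Online learning and regret}

Suppose that the market runs with an unknown parameter $\kappa^\ast$.
The regret of a control $\delta$, as defined in~\cite[Definition~13]{CSST}, is
\begin{equation}\label{regret}
\mathcal R(T)=\gamma(\kappa^\ast)T-\E_q\int_0^Tf(Q_t,\delta_t;\kappa^\ast)\dd t.
\end{equation}
The algorithm of~\cite{CSST} re-estimates $\kappa^\ast$ after every market order and then quotes as if the estimate were exact.

\subsection*{Existing literature}

For known $\kappa$, Gu\'eant, Lehalle and Fernandez-Tapia~\cite{GLF} linearised the Hamilton--Jacobi--Bellman (HJB) equation by an exponential substitution and expressed the long-horizon quotes through an eigenvector of a tridiagonal matrix.
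This description is used in~\cite{CSST}, and we use it too.

The only earlier proof of the regret bound that we know is the one in~\cite{CSST}.
It constructs the ergodic problem by a vanishing discount argument, and repeats the construction for each misspecified policy.
It shows that the misspecified average reward is twice differentiable, and compares the law of the inventory with the invariant laws of these policies.
It then combines high probability bounds on the score, on the curvature of the log-likelihood and on the waiting times between orders.
Logarithmic regret has also been obtained for other continuous-time ergodic problems, by Ankirchner et al.~\cite{Ank} using rates of convergence to stationarity, and by Lee~\cite{Lee} using a Poisson equation for each policy.

Our two main ideas are taken from older work.
Measuring each action by its defect in the optimality equation of the \emph{true} model goes back to Mandl~\cite{Mandl}, and underlies the regret analysis of Burnetas and Katehakis~\cite{BK}.
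Bounding the tails of a maximum-likelihood estimator through square roots of likelihood ratios is a standard method in statistics, see Ibragimov and Has'minskii~\cite{IH}.
Broder and Rusmevichientong~\cite{BR} used it to prove $O(\ln T)$ regret for greedy maximum-likelihood pricing with well-separated demand curves and no inventory.
Our Step~2 is an adaptation of their argument.

\subsection*{Our contributions}

We show that these two ideas suffice for the theorem of~\cite{CSST}, with the algorithm unchanged.
We keep the three-step outline of that paper but rely on none of its lemmas.

First, we evaluate the algorithm with a single value function, that of $\kappa^\ast$.
This function does not move when the estimate is updated.
As a result we need no discounted problems, misspecified ergodic constants, invariant measures or mixing rates.

Second, one supermartingale gives a Gaussian tail bound for the estimator at every sample size.
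Since the regret is an expectation, we can integrate this bound for each sample size separately.
This removes the burn-in period, the union bounds and the concentration of waiting times, and it saves one factor of $\ln T$.

\section{Main results}\label{sec:main}

\subsection{The ergodic market making model}

For $\kappa>0$ and $v:\Omega^Q\to\mathbb R$ put
\begin{equation}\label{H}
H(q,\delta;v,\kappa)=\sum_\pm\lambda^\pm e^{-\kappa\delta^\pm}\big(\delta^\pm+v(q\mp1)-v(q)\big)-\phi q^2 .
\end{equation}
The ergodic HJB equation requires $\sup_\delta H(q,\delta;v,\kappa)$ to be constant in $q$.
For $z\in\mathbb R$, the function $y\mapsto e^{-\kappa y}(y+z)$ has its maximum $\kappa^{-1}e^{\kappa z-1}$ at $y=1/\kappa-z$.
Writing $\omega=e^{\kappa v}$, we therefore have
\begin{equation}\label{linear}
\sup_\delta H(q,\delta;v,\kappa)=\frac{(A_\kappa\omega)(q)}{\kappa\,\omega(q)},
\qquad
(A_\kappa\omega)(q):=e^{-1}\sum_\pm\lambda^\pm\omega(q\mp1)-\kappa\phi q^2\omega(q).
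\end{equation}
So $v$ solves the ergodic HJB equation exactly when $\omega$ is an eigenvector of the matrix $A_\kappa$.
The next lemma is proved in Appendix~\ref{app:perron}.

\begin{lemma}\label{lem:perron}
For each $\kappa>0$ the matrix $A_\kappa$ has a unique positive eigenvector $\omega_\kappa$ with $\omega_\kappa(\underline q)=1$.
The map $\kappa\mapsto\omega_\kappa$ is smooth.
\end{lemma}

Let $\rho_\kappa$ be the corresponding eigenvalue and let $v_\kappa=\kappa^{-1}\ln\omega_\kappa$.
On the open sides, the maximiser in~\eqref{linear} is
\begin{equation}\label{psi}
\psi^{\kappa,\pm}(q)=\frac1\kappa+v_\kappa(q)-v_\kappa(q\mp1),
\end{equation}
which is the feedback control of~\cite{CSST}.
By construction, the \emph{gap}
\[
\Delta_\kappa(q,\delta)=\frac{\rho_\kappa}{\kappa}-H(q,\delta;v_\kappa,\kappa)
\]
is non-negative and vanishes at $\delta=\psi^\kappa(q)$.
The following identity, proved in Appendix~\ref{app:verification}, solves the control problem and also computes the regret.

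\begin{proposition}[Verification identity]\label{prop:verification}
In the market with parameter $\kappa$, every admissible control satisfies
\begin{equation}\label{identity}
\frac{\rho_\kappa}{\kappa}\,T-\E_q\int_0^Tf(Q_t,\delta_t;\kappa)\dd t
=\E_q\big[v_\kappa(Q_T)\big]-v_\kappa(q)+\E_q\int_0^T\Delta_\kappa(Q_t,\delta_t)\dd t .
\end{equation}
Consequently $\gamma(\kappa)=\rho_\kappa/\kappa$, and $\psi^\kappa$ is optimal.
\end{proposition}

\subsection{Learning and regret}

From now on the market parameter is $\kappa^\ast$, and the market maker knows bounds $0<\underline K<\kappa^\ast<\bar K$.
The initial inventory is fixed and dropped from the notation.

We merge the two independent Poisson streams of buy and sell market orders into one Poisson process $M$ of rate $\lambda=\lambda^++\lambda^-$.
The $n$-th order carries a side $s_n$, equal to $\pm$ with probability $\lambda^\pm/\lambda$, and a variable $U_n$ uniform on $(0,1)$.
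All these marks are independent of each other and of $M$.
Let $d_n$ be the depth that the $n$-th order meets on its side.
The quote is filled if $U_n\le e^{-\kappa^\ast d_n}$, and $Y_n$ denotes the indicator of this event.
For non-negative depths this realises the dynamics~\eqref{dynamics}.

\subsubsection*{The learning algorithm}

Fix $d_0>0$.
The log-likelihood and the regulariser are
\[
\ell_n(\kappa)=\sum_{i=1}^n\Big(-\kappa d_iY_i+(1-Y_i)\ln(1-e^{-\kappa d_i})\Big),
\qquad
R(\kappa)=-\kappa d_0+\ln(1-e^{-\kappa d_0}).
\]
An order that meets a closed side contributes $0$ to $\ell_n$.
Let $\tilde\ell_n$ equal $\ell_n+R$ on $(0,\bar K]$, and continue it beyond $\bar K$ by its second-order Taylor polynomial at $\bar K$.
Since $\ell_n''\le0$ and $R''<0$, the function $\tilde\ell_n$ is strictly concave.
It tends to $-\infty$ at both ends of $(0,\infty)$.
Hence $\tilde\ell_n'$ has a unique zero $\kappa_n$, and $\tilde\ell_n$ increases up to $\kappa_n$ and decreases afterwards.

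\begin{algo}[{\cite[Algorithm~1]{CSST}}]\label{alg}
Start from any guess $\kappa_0>0$, and compute $\kappa_n$ after the $n$-th market order.
Let $\hat\kappa_n$ be the point of $[\underline K,\bar K]$ nearest to $\kappa_n$.
At time $t$ quote $\delta_t=\psi^{\hat\kappa_n}(Q_{t-})$, where $n=M_{t-}$.
\end{algo}

By Lemma~\ref{lem:perron}, the depths~\eqref{psi} have a finite maximum $\bar\delta$ over all $\kappa\in[\underline K,\bar K]$, all $q$ and all open sides.
As in~\cite[Remark~15(3) and Propositions~31, 32 and~34]{CSST}, we work in the setting where, for some $\underline\delta>0$,
\begin{equation}\label{depths}
d_n\in[\underline\delta,\bar\delta]\cup\{+\infty\}\qquad\text{for all }n\ge1 .
\end{equation}

\begin{remark}\label{rem:depths}
Some restriction on the depths is built into the problem, because $e^{-\kappa^\ast d_n}$ is not a probability when $d_n<0$.
In fact nothing more is needed.
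Appendix~\ref{app:depths} shows that Theorem~\ref{thm:main} remains true with $\underline\delta=0$, that is, whenever the fill probabilities are defined.
That supplement is not used in the setting of~\cite{CSST}.
\end{remark}

\subsubsection*{Regret upper bound}

\begin{theorem}\label{thm:main}
There are constants $B,C\ge0$ such that the regret~\eqref{regret} of Algorithm~\ref{alg} satisfies
\[
\mathcal R(T)\le B+C\ln(1+\lambda T)\qquad\text{for all }T>0 .
\]
In particular, there are $C_1,C_2>0$ such that $\mathcal R(T)\le C_1\ln^2T+C_2$ for all $T>0$.
\end{theorem}

\subsubsection*{Step 1: Analysis of the performance gap}

The gap of $\psi^\kappa$ in the true market is a smooth function of $\kappa$ with a minimum at $\kappa^\ast$, so it is at most quadratic in $\kappa-\kappa^\ast$.
Inserting this into~\eqref{identity} gives the following counterpart of~\cite[Theorem~30]{CSST}; see Appendix~\ref{app:gap}.

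\begin{proposition}\label{prop:gap}
There are constants $B,L\ge0$ such that, for all $T>0$,
\[
\mathcal R(T)\le B+L\int_0^T\E\big[(\hat\kappa_{M_t}-\kappa^\ast)^2\big]\dd t .
\]
\end{proposition}

\subsubsection*{Step 2: Concentration inequality}

By concavity, the estimate can lie beyond a point $\kappa\ne\kappa^\ast$ only if $\tilde\ell_n(\kappa)\ge\tilde\ell_n(\kappa^\ast)$.
Each tail of the estimator is thus controlled by a comparison of two fixed parameters.
This leads to the next bound, proved in Appendix~\ref{app:tail}.

\begin{proposition}\label{prop:tail}
There are constants $c,D>0$ such that, for all $n\ge1$ and $x>0$,
\[
\Prob\big(|\hat\kappa_n-\kappa^\ast|\ge x\big)\le De^{-cnx^2}.
\]
\end{proposition}

\subsubsection*{Step 3: Proof of Theorem~\ref{thm:main}}

For $n\ge1$, Proposition~\ref{prop:tail} gives
\[
\E\big[(\hat\kappa_n-\kappa^\ast)^2\big]=\int_0^\infty\Prob\big(|\hat\kappa_n-\kappa^\ast|\ge\sqrt u\,\big)\dd u\le\frac D{cn}.
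\]
Also $|\hat\kappa_0-\kappa^\ast|\le\bar K-\underline K$.
So there is a constant $V$ with
\begin{equation}\label{mse}
\E\big[(\hat\kappa_n-\kappa^\ast)^2\big]\le\frac V{n+1}\qquad\text{for all }n\ge0 .
\end{equation}
The algorithm makes no use of the arrival times: by induction, $\hat\kappa_n$ and the inventory after $n$ orders are functions of the marks $(s_i,U_i)_{i\le n}$.
Hence the sequence $(\hat\kappa_n)$ is independent of the Poisson variable $M_t$, and
\[
\E\big[(\hat\kappa_{M_t}-\kappa^\ast)^2\big]
\le V\sum_{n\ge0}e^{-\lambda t}\frac{(\lambda t)^n}{(n+1)!}
=V\,\frac{1-e^{-\lambda t}}{\lambda t}
\le V\min\Big(1,\frac1{\lambda t}\Big)
\le\frac{2V}{1+\lambda t}.
\]
Proposition~\ref{prop:gap} now yields
\[
\mathcal R(T)\le B+\frac{2LV}{\lambda}\ln(1+\lambda T).
\]
The second claim follows because $\ln(1+\lambda T)\le\ln(1+\lambda)+|\ln T|\le\ln(1+\lambda)+1+\ln^2T$.
\qed

\section{Conclusion}

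The regret bound of~\cite{CSST} follows from the verification identity at the true parameter and a likelihood comparison between two fixed parameters.
The same argument shows that the regret is $O(\ln T)$, so the order $\ln^2T$ is not sharp.
We have not addressed lower bounds.
For the pricing problem without inventory, the order $\ln T$ is known to be optimal in the well-separated case~\cite{BR}.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:perron}}\label{app:perron}

\begin{proof}
The Perron--Frobenius theorem~\cite[Chapter~8]{HJ} states that an irreducible non-negative matrix has a positive eigenvector, unique up to scaling, whose eigenvalue is a simple root of the characteristic polynomial.
It applies to $A_\kappa$ plus a large multiple of the identity, and this gives the first claim.

Fix $\kappa'>0$.
Since $\rho_{\kappa'}$ is a simple root, the implicit function theorem provides a smooth eigenvalue $r(\kappa)$ of $A_\kappa$ near $\kappa'$ with $r(\kappa')=\rho_{\kappa'}$.
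Solving the rows $q=\underline q,\dots,\bar q-1$ of $A_\kappa\omega=r\omega$ successively for $\omega(q+1)$ gives $\omega(q)=P_q(\kappa,r)\,\omega(\underline q)$ with polynomials $P_q$.
So $(P_q(\kappa,r(\kappa)))_q$ is an eigenvector of $A_\kappa$ that depends smoothly on $\kappa$.
It equals $\omega_{\kappa'}$ at $\kappa'$, hence is positive nearby, and hence equals $\omega_\kappa$ there.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:verification}}\label{app:verification}

\begin{proof}
For an admissible control, the reward rate and the intensities in~\eqref{dynamics} are bounded.
Compensating the jumps of $v_\kappa(Q_t)$ gives Dynkin's formula
\[
\E_q\big[v_\kappa(Q_T)\big]-v_\kappa(q)
=\E_q\int_0^T\sum_\pm\lambda^\pm e^{-\kappa\delta_t^\pm}\big(v_\kappa(Q_t\mp1)-v_\kappa(Q_t)\big)\dd t .
\]
By~\eqref{H} the integrand is $H-f=\rho_\kappa/\kappa-\Delta_\kappa-f$, which proves~\eqref{identity}.
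Now divide~\eqref{identity} by $T$ and let $T\to\infty$.
Since $v_\kappa$ is bounded and $\Delta_\kappa\ge0$, no control earns more than $\rho_\kappa/\kappa$ per unit time.
The control $\psi^\kappa$ has zero gap and so earns exactly this amount.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

\begin{proof}
For $q\in\Omega^Q$ let $g_q(\kappa)=\Delta_{\kappa^\ast}(q,\psi^\kappa(q))$.
By Lemma~\ref{lem:perron} and~\eqref{psi}, this function is smooth on $(0,\infty)$.
It is non-negative and vanishes at $\kappa^\ast$, so $g_q'(\kappa^\ast)=0$.
Taylor's theorem gives
\[
g_q(\kappa)\le L(\kappa-\kappa^\ast)^2\quad\text{on }[\underline K,\bar K],
\qquad L:=\tfrac12\max_q\max_{[\underline K,\bar K]}|g_q''| .
\]
Under Algorithm~\ref{alg} we have $\Delta_{\kappa^\ast}(Q_t,\delta_t)=g_{Q_t}(\hat\kappa_{M_t})$ except at the arrival times.
The claim follows from Proposition~\ref{prop:verification} with $\kappa=\kappa^\ast$, taking $B=\max v_{\kappa^\ast}-\min v_{\kappa^\ast}$.
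\end{proof}

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

\begin{proof}
Fix $\kappa\in[\underline K,\bar K]$ with $|\kappa-\kappa^\ast|=x$.
Let $\G_n=\sigma(s_i,U_i:i\le n)$ and
\[
Z_n=\exp\Big(\tfrac12\big(\ell_n(\kappa)-\ell_n(\kappa^\ast)\big)\Big),\qquad Z_0=1 .
\]
Given $\G_{n-1}$ and $s_n$, the numbers $a=e^{-\kappa d_n}$ and $b=e^{-\kappa^\ast d_n}$ are known, and $Y_n$ is Bernoulli with mean $b$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{affinity}
\begin{split}
\E\Big[\frac{Z_n}{Z_{n-1}}\,\Big|\,\G_{n-1},s_n\Big]
&=\sqrt a\,\sqrt b+\sqrt{1-b}\,\sqrt{1-a}\\
&\le\sqrt{(a+1-b)(b+1-a)}\le1-\tfrac12(a-b)^2 .
\end{split}
\end{equation}
This includes the case of a closed side, where $a=b=0$ and $Z_n=Z_{n-1}$.
Given $\G_{n-1}$, the side $s_n$ is open with probability at least $p:=\min(\lambda^+,\lambda^-)/\lambda$.
When it is open, \eqref{depths} and the mean value theorem give $|a-b|\ge\underline\delta e^{-\bar K\bar\delta}x$.
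With $c=\tfrac12p\,\underline\delta^2e^{-2\bar K\bar\delta}$ we obtain
\begin{equation}\label{decay}
\E[Z_n\mid\G_{n-1}]\le(1-cx^2)Z_{n-1},\qquad\text{and so}\qquad\E[Z_n]\le e^{-cnx^2}.
\end{equation}

Let $E_\kappa$ be the event that $\kappa$ lies in the closed interval between $\kappa^\ast$ and $\hat\kappa_n$.
On this event $\kappa$ also lies between $\kappa^\ast$ and the maximiser $\kappa_n$, so $\tilde\ell_n(\kappa)\ge\tilde\ell_n(\kappa^\ast)$.
At both points $\tilde\ell_n=\ell_n+R$, and $R(\kappa)\le0$.
Thus $Z_n\ge e^{R(\kappa^\ast)/2}$ on $E_\kappa$, and Markov's inequality gives
\[
\Prob(E_\kappa)\le e^{-R(\kappa^\ast)/2}\,\E[Z_n]\le e^{-R(\kappa^\ast)/2}e^{-cnx^2}.
\]
If $|\hat\kappa_n-\kappa^\ast|\ge x$, then for one of the two points $\kappa=\kappa^\ast\pm x$ we have $\kappa\in[\underline K,\bar K]$ and $E_\kappa$ occurs.
The claim follows with $D=2e^{-R(\kappa^\ast)/2}$.
\end{proof}

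\subsection{Proof of the claim in Remark~\ref{rem:depths}}\label{app:depths}

\begin{proof}
Assume only that $d_n\ge0$.
An order with $d_n=0$ has $Y_n=1$ and contributes $0$ to $\ell_n$, so~\eqref{affinity} still holds.
Positivity of $\underline\delta$ was used only for~\eqref{decay}, which we now replace.

We first show that at each interior state $\underline q<q<\bar q$ one of the depths $\psi^{\kappa,\pm}(q)$ is at least $1/\kappa$.
If not, then $\omega=\omega_\kappa$ satisfies $\omega(q\pm1)>\omega(q)$ by~\eqref{psi}.
Suppose that $q\ge0$, the other case being symmetric, and let $q'$ maximise $\omega$ on $\{q,\dots,\bar q\}$.
Then $q'>q$, and the eigenvalue equation gives
\[
e\,(\rho_\kappa+\kappa\phi q^2)=\sum_\pm\lambda^\pm\frac{\omega(q\mp1)}{\omega(q)}
>\lambda\ge\sum_\pm\lambda^\pm\frac{\omega(q'\mp1)}{\omega(q')}=e\,\big(\rho_\kappa+\kappa\phi(q')^2\big).
\]
This contradicts $q'>q\ge0$.

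Return to the notation of Appendix~\ref{app:tail}, and define $c$ with $1/\bar K$ in place of $\underline\delta$.
Let $I_n$ indicate that the inventory after $n$ orders is interior.
By~\eqref{affinity} and the previous paragraph,
\[
\E[Z_{n+1}\mid\G_n]\le(1-cx^2I_n)Z_n .
\]
If $I_n=0$, a fill on the open side leads to an interior state.
So in that case
\[
\E[Z_{n+1}I_{n+1}\mid\G_n]\ge\theta Z_n,\qquad\theta:=pe^{-\bar K\bar\delta}\le1 .
\]
Whatever the value of $I_n$, two applications of the one-step bound now give
\[
\E[Z_{n+2}\mid\G_n]\le Z_n-cx^2\big(I_nZ_n+\E[Z_{n+1}I_{n+1}\mid\G_n]\big)\le(1-\theta cx^2)Z_n .
\]
Hence $\E[Z_n]\le e^{-\theta c\lfloor n/2\rfloor x^2}$, and Proposition~\ref{prop:tail} holds with $\theta c\lfloor n/2\rfloor$ in place of $cn$.
Together with $|\hat\kappa_n-\kappa^\ast|\le\bar K-\underline K$ for $n\le1$, this gives~\eqref{mse}.
The rest of Step~3 is unchanged.
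\end{proof}

\end{document}
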